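# Conservative Stochastic Optimization at the Optimal Rate with Õ(√T) Linear Minimizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies smooth stochastic convex programs with $N$ expectation constraints over a set that is accessed by linear minimization. Akhtar, Bedi and Rajawat obtained zero average constraint violation in expectation, with an optimality gap of $O(T^{-1/2})$ using $T$ projections and $O(T^{-1/4})$ using $T$ linear minimizations. They asked whether the second rate can be improved to $O(T^{-1/3})$.

We attain the rate $T^{-1/2}$ with no projections onto the set and only $\sqrt T\operatorname{polylog}(NT/\delta)$ linear minimizations in total. The gap is $O(\sigma^{-1}\sqrt{\log(N/\delta)/T})$, where $\sigma$ is the Slater margin. The average violation is zero both in expectation and with probability $1-\delta$. If the method starts at a Slater point, then with probability $1-\delta$ no iterate violates any constraint. Only second moments of the noise are assumed, and no bound depends on the dimension. The high-probability rate is optimal in $T,N,\delta$ and $\sigma$. The number of linear minimizations is optimal up to logarithmic factors among Frank–Wolfe type methods.

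## I. Introduction

The problem studied here is

$$x^\star\in\arg\min_{x\in\mathcal X}F(x):=\mathbb E f(x,\theta)\quad\text{s.t.}\quad H_i(x):=\mathbb E h_i(x,\theta)\le0,\quad i=1,\dots,N,\tag{1}$$

where $\mathcal X\subset\mathbb R^m$ is convex and compact and $F,H_i$ are convex. There are two oracles. Given $x\in\mathcal X$, the stochastic oracle draws a fresh $\theta$ and returns the unbiased estimates $\nabla f(x,\theta)$, $h_i(x,\theta)$ and $\nabla h_i(x,\theta)$ for all $i$. Given $w$, the linear minimization oracle (LMO) returns a minimizer of $\langle w,\cdot\rangle$ over $\mathcal X$.

The iterate $x_t$ is the point at which the $t$-th stochastic call is made. Every query therefore counts toward the optimality gap and the constraint violation.

### A. Background

Without functional constraints, conditional gradient sliding [2] reaches accuracy $T^{-1/2}$ with $O(T)$ samples and $O(\sqrt T)$ LMO calls. The known bounds for (1) are much weaker, as Table I shows.

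| Method | Stochastic calls | Access to $\mathcal X$ | Gap | Violation |
|---|---|---|---|---|
| Yu et al. [3] | $T$ | $T$ projections | $T^{-1/2}$ | $T^{-1/2}$ |
| CSOA [1] | $T$ | $T$ projections | $T^{-1/2}$ | zero expected average |
| FW-CSOA [1] | $T$ | $T$ LMO | $T^{-1/4}$ | zero expected average |
| Lee et al. [4] | $T^{3/2}$, on $T$ samples | $T^{3/2}$ LMO | $T^{-1/2}$ | $T^{-1/2}$ |
| Asgari–Neely [5] | $T$, with exact $H_i$ | $T$ LMO | $T^{-1/2}$ | $T^{-1/2}$ |
| **CS** (Theorem 1) | $T$ | $\tilde O(\sqrt T)$ LMO | $T^{-1/2}$ | zero\* |
| **FW-CS** (Theorem 2) | $T$ | $O(T)$ LMO, expected | $T^{-1/2}$ | zero\* |

*Table I. Orders in $T$. (\*) On average from any start; at every iterate, with high probability, from a Slater point.*

**Projection-based algorithms** reach gap and violation $O(T^{-1/2})$ [3]. Akhtar, Bedi and Rajawat [1, Theorem 1] remove the expected average violation by tightening the constraints, an idea from [6]. Their gap is $O(\sigma^{-3}\sqrt{N/T})$. The level-set method of [7] keeps its sequence of outer solutions feasible with high probability.

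**Projection-free algorithms** for (1) begin with the $T^{-1/4}$ rate of [1, Theorem 2]. The method of [4] reaches $T^{-1/2}$ with $\sqrt T$ gradients and LMO calls per round, and its constants depend on the dimension. The method of [5] allows nonsmooth functions, but needs exact constraint values and queries outside $\mathcal X$. A recent compositional method [8] reaches $T^{-1/3}$ with an oracle stronger than the LMO. The deterministic methods of [9], [10] use $\tilde O(\epsilon^{-2})$ LMO calls for accuracy $\epsilon$.

### B. Contributions

- The conservative sliding algorithm (CS) attains the rate of CSOA with $\tilde O(\sqrt T)$ LMO calls. For accuracy $\epsilon$ it needs $O(\epsilon^{-2})$ samples and $\tilde O(\epsilon^{-1})$ LMO calls, where FW-CSOA needs $O(\epsilon^{-4})$ of each.
- The factor $\sqrt N/\sigma^3$ becomes $\sqrt{\log N}/\sigma$. From a Slater point, all iterates are feasible with high probability.
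- A variant built from ordinary Frank–Wolfe steps (FW-CS) has the same gap and violation guarantees with $O(T)$ expected LMO calls.
- Lower bounds show that the rate and the LMO count of CS are essentially tight.

The results assume smoothness, which FW-CSOA needs and CSOA does not. Theorem 1 counts oracle calls only: CS solves convex problems containing Gaussian integrals exactly, and we do not bound the arithmetic cost of this. FW-CS has no such step.

Several tools come from earlier work. The outer loop combines sliding [2], acceleration with linearized constraints [11], log-sum-exp smoothing [12] and truncation of heavy-tailed samples [13]. The Gaussian estimate in Lemma 2 adapts the bound on the movement of the Steiner point in [14]. That bound was used in [15], [16] for optimization over the $\ell_1$ ball, where the rate $\tilde O(1/T)$ is also proved in [17].

The new step is to make this estimate work when the constraints are nonlinear and their gradients are noisy. The Gaussian perturbation is frozen at an anchor point and carried from step to step. A priced move back toward the anchor absorbs the change in the gradients.

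## II. Algorithm Development

The constants $\sigma_f,\sigma_h,\sigma_\lambda,D,\sigma,L_f,L_h$ and the Slater point $\tilde x$ are defined in Section III. The universal constants $C_0,M\ge1$ are fixed in the proof of Theorem 1. Put

$$B=\sigma_hD+2\sigma_\lambda,\quad \alpha=\frac{\sigma}{4M\sigma_fD},\quad L=\max\Big\{1,\frac{(\alpha L_f+L_h)D^2}{B}\Big\},\quad \Lambda=4\log T.$$

These quantities do not change when $x$ is rescaled, so we take $D=1$. For a tightening level $0\le\upsilon\le\sigma/2$, define

$$\phi_0=\frac{\alpha F}B,\qquad\phi_i=\frac{\alpha F+H_i+\upsilon}B,\qquad\Phi=\max_{0\le i\le N}\phi_i,\qquad\mathcal D_\upsilon=\Phi-\min_{\mathcal X}\Phi.$$

One stochastic call gives unbiased estimates $g_i$ of $\nabla\phi_i(x)$ and $\nu_i$ of $\phi_i(x)-\phi_0(x)$.

The algorithm runs in phases. A phase has an accuracy $\epsilon$, a confidence parameter $q$ and a level $\upsilon$. It uses

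$$\beta=4L,\quad\gamma=\sqrt{\epsilon/\beta},\quad K=\lceil2/\gamma\rceil,\quad b=\lceil q\gamma/\epsilon^2\rceil,\quad n=\lceil384C_0q^2\Lambda^5/\gamma\rceil.$$

The routine $\mathrm{Batch}(x)$ makes $b$ calls at $x$ and clips each $\nu_i$ and $g_i$ to norm at most $1/\epsilon$. It returns the averages as a vector $\hat\nu$ and a matrix $J$ with rows $J_i$.

### A. Conservative Sliding (CS)

A *subproblem* has data $(c,J,A,y)$ and a scale $(\epsilon,\beta)$. These determine

$$\mu=\frac\epsilon q,\qquad S(a)=\mu\log\sum_ie^{a_i/\mu},\qquad d_i=\frac{\|J_i-A_i\|^2}{4\beta\Lambda},\qquad\pi=C_0\Lambda^2\epsilon.$$

Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$. It is only a variable of integration, and a bar denotes the mean over $\xi$. For an $\mathcal X$-valued function $X=X(\xi)$ and $\omega\ge0$, define

$$U(c,X)=\mathbb E_\xi\Big[S\big(c+A(X-\bar X+\mu\xi)\big)+\tfrac\beta2\|X-\bar X\|^2\Big],$$

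$$\mathcal G(X,\omega)=U\big(c+J(\bar X-y)-\omega d,\,X\big)+\tfrac\beta2\|\bar X-y\|^2+\pi\omega.\tag{2}$$

Both functions are jointly convex. The algorithm stores a polytope $P\subseteq\mathcal X$. A *round* does the following.

1. Minimize $\mathcal G$ over $P$-valued $X$ and $\omega\in[0,\frac12]$, taking the least optimal $\omega$. Write $\mathcal G$ for the minimum value.
2. Let $\lambda(\xi)$ be the gradient of $S$ at its argument in (2), and put $\bar W=J^\top\bar\lambda+\beta(\bar X-y)$.
3. Compute $s=\mathrm{LMO}(\bar W)$ and $\mathrm{gap}=\langle\bar W,\bar X-s\rangle$. Replace $P$ by $\operatorname{conv}(P\cup\{s\})$.

The minimum exists by weak compactness in $L^2$, and finding it uses neither oracle.

Let $p(z)=\max_i\{c'_i+\langle A'_i,z-w\rangle\}$. The routine $\mathrm{Prox}(p,w)$ runs $2n$ rounds with data $(c',A',A',w)$ and scale $(\gamma,1)$. It returns $\bar X$ from the round with the smallest gap.

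**Algorithm 1: one phase, started at $u_0$.**

Set $P=\{u_0\}$, $X_0\equiv u_0$, $c^0=0$ and $\tilde z_0=u_0$. For $k=1,\dots,K$:

1. Get $(\nu',J')=\mathrm{Batch}(u_{k-1})$ and clip the rows of $J'$ to norm at most 1. If $k=1$, set $A=J'$. Define
$$p_k(z)=\frac1\beta\Big[\max_i\big(\nu'_i+\langle J'_i,z-u_{k-1}\rangle\big)-\max_i\nu'_i\Big]_+.$$
2. Set $z_k=\mathrm{Prox}(p_k,\tilde z_{k-1})$. Repeat $z_k\leftarrow\mathrm{Prox}(p_k,z_k)$ while $p_k(z_k)>C_0\gamma$, allowing at most $K$ repetitions in the whole phase.
3. Set $y_k=(1-\gamma)u_{k-1}+\gamma z_k$ and get $(\hat\nu,J)=\mathrm{Batch}(y_k)$. Put
$$\hat\ell_k(z)=\hat\nu+J(z-y_k),\qquad c=(1-\gamma)c^{k-1}+\gamma\hat\ell_k(z_k).$$
4. Run $n+1$ rounds with data $(c,J,A,y_k)$ and scale $(\epsilon,\beta)$. Let $(X,\omega)$ be the last minimizer. Let $\hat x$ be the mean of the minimizer in the round $j\le n$ that maximizes $\mathcal G_j-\gamma\,\mathrm{gap}_j$.
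5. Update
$$X_k=(1-\omega)X+\omega u_0,\qquad u_k=\bar X_k,$$
$$c^k=(1-\omega)\big(c+J(\bar X-y_k)-\omega d\big),\qquad\tilde z_k=z_k+(\hat x-y_k)/\gamma.$$

Return $u_K$.

Given $\delta\in(0,1)$, CS runs the phases $r=r_0,r_0-1,\dots,0$ with

$$q_0=\log\frac{4(N+2)}\delta,\quad q_r=q_0+r,\quad\epsilon_r=2^r\sqrt{q_0/T},\quad\upsilon_r=\min\{\sigma/2,\,MB\epsilon_r\}.$$

Each phase starts at the output of the previous one, and CS stops after $T$ stochastic calls. The index $r_0$ is the least $r\ge0$ with $2\epsilon_r\ge\Delta_{\rm init}$. Here $\Delta_{\rm init}=1$ for an arbitrary start in $\mathcal X$, and $\Delta_{\rm init}=\sigma/(4MB)$ for the start $\tilde x$.

### B. Frank–Wolfe Conservative Sliding (FW-CS)

This variant takes $A=0$, $\omega=0$ and constant $X$ in every subproblem, so the Gaussian integrals disappear. Classical Frank–Wolfe iterations over $\mathcal X$ replace the rounds.

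- In Prox, minimize $z\mapsto\mathcal G(z,0)$ until the Frank–Wolfe gap is at most $\gamma$.
- In step 4, minimize $z\mapsto\mathcal G((1-\gamma)u_{k-1}+\gamma z,0)$ until that gap is at most $\gamma\epsilon$. Then set $X=\hat x=(1-\gamma)u_{k-1}+\gamma z$.

## III. Convergence Analysis

**Assumption 1.** On $\mathcal X$, $\mathbb E\|\nabla f(x,\theta)\|^2\le\sigma_f^2$ and $\mathbb E\|\nabla h_i(x,\theta)\|^2\le\sigma_h^2$ for each $i$.

**Assumption 2.** On $\mathcal X$, $\mathbb E\,h_i(x,\theta)^2\le\sigma_\lambda^2$ for each $i$.

**Assumption 3.** The diameter of $\mathcal X$ is at most $D$.

**Assumption 4.** Some $\tilde x\in\mathcal X$ has $H_i(\tilde x)\le-\sigma<0$ for all $i$.

**Assumption 5.** On a convex set with nonempty interior that contains $\mathcal X$, the functions $F$ and $H_i$ are convex with $L_f$- and $L_h$-Lipschitz gradients.

These are the assumptions of [1], except that smoothness is required only of the expectations and is stated on a full-dimensional set. Each $\phi_i$ is $L$-smooth. Since $\sigma\le\sigma_\lambda$, we also have $\mathbb E\|g_i\|^2\le1$ and $\mathbb E\nu_i^2\le1$.

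As in [1], the horizon must be long enough for the tightening to fit within the Slater margin. We assume

$$T\ge\max\{L,\;4M^2B^2q_0/\sigma^2\}.\tag{3}$$

The letter $C$ denotes a universal constant that may change from line to line.

**Corollary 1.** For $x\in\mathcal X$ and $0\le\upsilon'\le\upsilon\le\sigma/2$,

$$\max_iH_i(x)\le2B\mathcal D_\upsilon(x)-\upsilon,\qquad F(x)-F(x^\star)\le\frac B\alpha\mathcal D_\upsilon(x)+\frac{\sigma_fD\upsilon}\sigma.\tag{4}$$

Moreover, $\mathcal D_{\upsilon'}\le\mathcal D_\upsilon+\upsilon/(4MB)$, $\mathcal D_\upsilon\le1$ and $\mathcal D_\upsilon(\tilde x)\le\sigma/(4MB)$.

The proof is in Appendix A.

### A. Convergence rate of CS

In every subproblem, $A$ has at most $e^q$ rows, each of norm at most 1. By (3), the following hold at both scales that the algorithm uses:

$$q,\Lambda\ge2,\qquad\epsilon\le1\le\beta,\qquad2\beta e^{-\Lambda}\le\epsilon^2.\tag{5}$$

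Write $\operatorname{Ent}$ for entropy. For every probability vector $\lambda$ we have $\mu\operatorname{Ent}(\lambda)\le\epsilon$ and

$$\langle\lambda,a\rangle+\mu\operatorname{Ent}(\lambda)=S(a)-\mu\operatorname{KL}(\lambda\,\|\,\nabla S(a)).\tag{6}$$

The Gaussian maximal inequality and Jensen's inequality give, for constant $x$,

$$\mu\,\mathbb E_\xi\max_i\langle A_i,\xi\rangle\le\mu\sqrt{2q}\le\epsilon,\qquad U(c,X)\ge\max_ic_i,\qquad U(c,x)\le\max_ic_i+2\epsilon.\tag{7}$$

Consider a round whose minimizer has $\omega<\frac12$. The gradient of $\mathcal G$ in $X$ is

$$W=A^\top\lambda+(J-A)^\top\bar\lambda+\beta(X-y),$$

whose mean is $\bar W$. The optimality conditions are

$$\mathbb E_\xi\langle W,Y-X\rangle\ge0\ \text{ for }P\text{-valued }Y,\qquad\langle\bar\lambda,d\rangle\le\pi,\qquad\omega(\pi-\langle\bar\lambda,d\rangle)=0.\tag{8}$$

Define the Lagrangian of the round by

$$\mathcal L(Y)=\mathbb E_\xi\Big[\langle\lambda,\,c+J(\bar Y-y)+A(Y-\bar Y+\mu\xi)\rangle+\mu\operatorname{Ent}(\lambda)+\tfrac\beta2\|Y-y\|^2\Big].$$

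**Lemma 1.** Suppose $\omega<\frac12$. Let $Y=(1-t)Y_0+tz$, where $Y_0$ is $P$-valued, $z\in\mathcal X$ and $t\in[0,1]$. Then

$$\mathcal G-t\,\mathrm{gap}+\tfrac\beta2\|\bar Y-\bar X\|^2\le\mathcal L(Y).$$

**Proof.** By (6) and (8), $\mathcal L(X)=\mathcal G$. Hence

$$\mathcal L(Y)=\mathcal G+\mathbb E_\xi\langle W,Y-X\rangle+\tfrac\beta2\mathbb E_\xi\|Y-X\|^2.$$

Apply (8) to $(1-t)Y_0+t\bar X$. It shows that the middle term is at least $t\langle\bar W,z-\bar X\rangle\ge-t\,\mathrm{gap}$. Jensen's inequality handles the last term. ∎

The next lemma is the source of the saving. When the gap is of order $\epsilon$, an ordinary Frank–Wolfe step on $S$ guarantees a decrease of order $\epsilon^3$. A round gains order $\epsilon^2$, up to logarithms.

**Lemma 2.** Let $\mathcal G^+$ be the minimum value after $s$ is added to $P$. If the minimizers before and after both have $\omega<\frac12$, then

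$$\mathcal G^+\le\mathcal G-\kappa\,(\mathrm{gap}-3\epsilon),\qquad\kappa=\frac{\epsilon}{384C_0q^2\Lambda^4\beta}.$$

**Proof.** Put $\Gamma=J-A$. Write the argument of $S$ at the current minimizer as $a=c'+A(X+\mu\xi)$, where $c'$ is constant. Define

$$\psi(x,\xi)=S\big(c'+A(x+\mu\xi)\big)+\langle\Gamma^\top\bar\lambda,x\rangle+\tfrac\beta2\|x-y\|^2.$$

Its gradient in $x$ at $X(\xi)$ is $W(\xi)$. By (8), $X(\xi)$ minimizes $\psi(\cdot,\xi)$ over $P$ for almost every $\xi$.

Let $X'(\xi)$ be the minimizer over $\operatorname{conv}(P\cup\{s\})$, with weights $\lambda'$ and gradient $W'$. Put $\eta=\psi(X,\xi)-\psi(X',\xi)$ and $v=\bar X'-\bar X$. Strong convexity gives

$$\eta\ge\tfrac\beta2\|X-X'\|^2\ge0,\qquad\|v\|^2\le2\bar\eta/\beta.\tag{9}$$

*A large gap forces a large $\bar\eta$.* By Danskin's theorem, $\nabla_\xi\eta=\mu A^\top(\lambda-\lambda')$, which has norm at most $2\mu$. The Gaussian Poincaré inequality gives $\operatorname{Var}\eta\le4\mu^2$.

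Fix a unit vector $w$, and put $G=\langle w,\xi\rangle$ and $\rho=2\sqrt\Lambda$. We have $\mathbb E(G-\rho)_+^2\le e^{-\rho^2/2}$. Gaussian integration by parts, $\eta\ge0$ and Cauchy–Schwarz then yield

$$\mu\langle w,A^\top(\bar\lambda-\bar\lambda')\rangle=\mathbb E_\xi[G\eta]\le\rho\bar\eta+\mathbb E_\xi[(G-\rho)_+\eta]\le(\rho+1)\bar\eta+2\mu e^{-\Lambda}.$$

Also $\beta\|v\|\le\sqrt{2\beta\bar\eta}\le\epsilon+\beta\bar\eta/(2\epsilon)$. Since $\bar W-\bar W'=A^\top(\bar\lambda-\bar\lambda')-\beta v$,

$$\|\bar W-\bar W'\|\le2\epsilon+\Big(\frac{\rho+1}\mu+\frac\beta{2\epsilon}\Big)\bar\eta.$$

By optimality of $X'$ and convexity,

$$\langle\bar W',\bar X-s\rangle\le\mathbb E_\xi\langle W',\bar X-X'\rangle\le\mathbb E_\xi[\psi(\bar X,\xi)-\psi(X',\xi)]\le\bar\eta+\epsilon.$$

The last step uses $\mathbb E_\xi\psi(\bar X,\xi)\le\psi(\bar X,0)+\epsilon\le\mathbb E_\xi\psi(X,\xi)+\epsilon$, which follows from (7) and the joint convexity of $\psi$. Combining the two bounds with $\|\bar X-s\|\le1$ gives

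$$\mathrm{gap}\le3\epsilon+3q\beta\Lambda\,\bar\eta/\epsilon.\tag{10}$$

*A fraction of $\bar\eta$ can be realized.* For $t\in(0,\frac12]$, put $v'=tv/(1-t)$ and $\omega'=4\beta\Lambda\|v'\|^2/\mu$. Consider

$$X_t=(1-t)X+tX',\qquad\omega_t=\omega+(1-t)\omega'.$$

The argument of $S$ at $(X_t,\omega_t)$ is

$$t\,[a+A(X'-X)]+(1-t)\,[a+\Gamma v'-\omega'd].$$

By the choice of $\omega'$, we have $\omega'd_i/\mu\ge(\langle\Gamma_i,v'\rangle/\mu)^2$. Since $e^{x-x^2}\le1+x+x^2$ for all real $x$,

$$S(a+\Gamma v'-\omega'd)\le S(a)+\langle\lambda,\Gamma v'\rangle+\omega'\langle\lambda,d\rangle.$$

Convexity, (8) and (9) now give

$$\mathcal G(X_t,\omega_t)\le\mathcal G-t\bar\eta+2(1-t)\pi\omega'\le\mathcal G-t\bar\eta+32C_0q\Lambda^3t^2\bar\eta.$$

The new minimizer has $\omega<\frac12$, so by convexity it also minimizes over all $\omega\ge0$. Thus $\mathcal G^+\le\mathcal G(X_t,\omega_t)$. Take $t=1/(64C_0q\Lambda^3)$ and use (10). ∎

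**Lemma 3.** Every call $w^+=\mathrm{Prox}(p,w)$ in Algorithm 1 satisfies, for all $z\in\mathcal X$,

$$p(w^+)+\tfrac12\|z-w^+\|^2\le p(z)+\tfrac12\|z-w\|^2+8\gamma.$$

**Lemma 4.** For $x,u\in\mathcal X$, $\omega\in[0,1]$ and each $i$,

$$\phi_i((1-\omega)x+\omega u)\le(1-\omega)\phi_i(x)+\omega\phi_i(u)-\omega(1-\omega)\Big[\frac{\|\nabla\phi_i(x)-\nabla\phi_i(u)\|^2}{4L\Lambda}-\epsilon\Big].$$

These lemmas are proved in Appendices B and C.

We now analyze one phase. Note that $\gamma\le\frac12$ and $2\le K\gamma\le\frac52$, so $\frac1{32}\le(1-\gamma)^K\le\frac14$. Subtract a common constant from the $\phi_i$ so that $\min_{\mathcal X}\Phi=0$, and fix a minimizer $x^\circ$.

Adding multiples of $\mathbf 1$ to $c^k$ or $\hat\ell_k$ does not change the algorithm's decisions. In the analysis we add $\phi_0(y_k)\mathbf 1$ to $\hat\ell_k$. Let $\ell_k$ be the exact linearization of $(\phi_i)_i$ at $y_k$, and put $e_k=\hat\ell_k-\ell_k$. The noise enters through

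$$\Sigma=\max_i\sum_{\text{all }2K\text{ batches}}\big(|\hat\nu_i-(\phi_i-\phi_0)|+\|J_i-\nabla\phi_i\|\big)^2,$$

$$\mathcal E_{k,i}=(1-\gamma)\mathcal E_{k-1,i}-\gamma e_{k,i}(z_k)+\frac{\|\nabla e_{k,i}\|^2}{2L},\qquad\mathcal E_{0,i}=0,$$

$$\zeta_k=\mu'\log\sum_i\lambda^\circ_{k,i}\exp\big(\gamma e_{k,i}(x^\circ)/\mu'\big),\qquad\mu'=(1-\gamma)\mu.$$

In $\Sigma$, each function is evaluated at the point of its batch. The vector

$$\lambda_k^\circ=\mathbb E_\xi\nabla S\big(c^{k-1}+A(X_{k-1}-u_{k-1}+\mu\xi)\big)$$

is known before the batch at $y_k$. Collect these terms in

$$\Xi=\epsilon+\frac\Sigma L+\max_{k,i}|\mathcal E_{k,i}|+\max_k\Big|\sum_{j\le k}(1-\gamma)^{k-j}\zeta_j\Big|.$$

**Lemma 5.** For $p\ge q$, $(\mathbb E\,\Xi^p)^{1/p}\le C\epsilon(p/q)^2$, where $C$ does not depend on $C_0$ or $M$.

The proof is in Appendix D. The next lemma holds on every sample path.

**Lemma 6.** Let $\Delta=\Phi(u_0)$ and $R=\Delta+\Xi$. Suppose $1500R\le C_0\Lambda^2\epsilon$. Then:

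(a) $\Phi(u_K)\le\Delta/4+85\,\Xi$.

(b) The average of $\Phi$ over the queries of the phase is at most $1500R$.

(c) If $1500R\le C_0\epsilon$, then $\Phi\le2C_0\epsilon$ at every query of the phase.

**Proof.** Shift $c^0$ to $\Delta\mathbf 1$. The shifts of the later $c^k$ are specified below. Put

$$U_k=U(c^k,X_k),\qquad V_k=U_k+\tfrac\epsilon2\|\tilde z_k-x^\circ\|^2.$$

Let $n_k\ge1$ be the number of Prox calls in step $k$, so that $\sum_kn_k\le2K$. Let $\Pi_k$ be the sum of $p_k$ over their outputs. We prove by induction that

$$\phi_i(u_k)\le c_i^k+\mathcal E_{k,i},\qquad V_k\le(1-\gamma)(V_{k-1}-\epsilon\Pi_k)+\zeta_k+16n_k\gamma\,\Xi.\tag{11}$$

The first inequality holds at $k=0$, and $V_0\le\Delta+3\epsilon$. If (11) holds up to step $k$, unrolling it gives

$$V_k+\frac\epsilon{32}\sum_{j\le k}\Pi_j\le(1-\gamma)^k\Delta+84\,\Xi.\tag{12}$$

Assume (11) up to step $k-1$, and write $y=y_k$. We will use $2\gamma\sqrt\Sigma\le\epsilon+\Sigma/\beta\le\Xi$ several times.

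*The move toward the anchor.* Take any $\mathcal X$-valued $X$ with mean $x$, and any $\omega\in[0,\frac12]$. We have

$$\ell_{k,i}(x)=(1-\gamma)\ell_{k,i}(u_{k-1})+\gamma\ell_{k,i}(z_k)+\langle\nabla\phi_i(y),x-y\rangle.$$

Smoothness, convexity, (11) and Young's inequality therefore give

$$\phi_i(x)\le c_i+\langle J_i,x-y\rangle+\mathcal E_{k,i}+L\|x-y\|^2.$$

Split $J_i-A_i$ into four terms through $\nabla\phi_i(y)$, $\nabla\phi_i(x)$ and $\nabla\phi_i(u_0)$. Clipping $A_i$ to the unit ball does not increase its error, so

$$d_i\le\frac\Sigma L+L\|x-y\|^2+\frac{\|\nabla\phi_i(x)-\nabla\phi_i(u_0)\|^2}{4L\Lambda}.$$

Define $X^+=(1-\omega)X+\omega u_0$ and

$$c^+=(1-\omega)\big(c+J(x-y)-\omega d+\tfrac\beta2\|x-y\|^2\mathbf 1\big)+\omega R\mathbf 1.$$

The two bounds above and Lemma 4 give $\phi_i(\bar X^+)\le c_i^++\mathcal E_{k,i}$. By (7), $U^+:=U(c^+,X^+)\ge-R$. Convexity of $U$ gives

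$$U^+\le(1-\omega)\big(\mathcal G(X,\omega)-\pi\omega\big)+\omega(R+2\epsilon).$$

Together these imply

$$\mathcal G(X,\omega)\ge U^++\omega(\pi-8R).\tag{13}$$

For the pair $(X,\omega)$ chosen by the algorithm, $c^k$ equals $c^+$ up to a multiple of $\mathbf 1$. We take $c^k=c^+$. This proves the first part of (11), and shows that $U_k\le\mathcal G_{n+1}$.

*Every minimizer has $\omega<\frac12$.* By (13), $\mathcal G(X,\frac12)\ge\pi/2-5R\ge745R$ for every $X$. On the other hand, $Y=(1-\gamma)X_{k-1}+\gamma u_0$ is $P$-valued. Convexity, (7) and (12) give

$$\mathcal G(Y,0)\le(1-\gamma)U_{k-1}+\gamma(\Delta+\sqrt\Sigma+2\epsilon)+\epsilon/2\le86R.$$

So Lemmas 1 and 2 apply to the rounds of step 4.

*The inner loop.* Let $\underline{\mathcal G}=\max_{j\le n}(\mathcal G_j-\gamma\,\mathrm{gap}_j)$ and $a_j=\mathcal G_j-\underline{\mathcal G}-3\gamma\epsilon$. Lemma 2 gives $a_{j+1}\le(1-\kappa/\gamma)a_j$ for $j\le n$. Also

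$$a_1\le\gamma\,\mathrm{gap}_1\le\gamma(1/\epsilon+\beta),\qquad n\kappa/\gamma\ge\Lambda.$$

By (5), $a_{n+1}\le\gamma\epsilon$, so $U_k\le\underline{\mathcal G}+4\gamma\epsilon$.

Apply Lemma 1 to the round that attains $\underline{\mathcal G}$, with $Y=(1-\gamma)X_{k-1}+\gamma x^\circ$. Since $\bar Y-\hat x=\gamma(x^\circ-\tilde z_k)$ and $\beta\gamma^2=\epsilon$,

$$V_k\le\mathcal L(Y)+4\gamma\epsilon.\tag{14}$$

The vector paired with $\lambda$ in $\mathcal L(Y)$ is

$$(1-\gamma)\big[c^{k-1}+A(X_{k-1}-u_{k-1}+\mu\xi)\big]+\gamma\big[\hat\ell_k(x^\circ)+\mu A\xi\big].$$

Use (6), (7), the bound $\ell_k(x^\circ)\le0$ and the joint convexity of KL. They give

$$\mathcal L(Y)\le(1-\gamma)U_{k-1}+\Big[\gamma\langle\bar\lambda,e_k(x^\circ)\rangle-\mu'\operatorname{KL}(\bar\lambda\|\lambda_k^\circ)\Big]+2\gamma\epsilon+\tfrac\epsilon2\|z_k-x^\circ\|^2.\tag{15}$$

The bracket is at most $\zeta_k$ by the Gibbs variational inequality.

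*The Prox calls.* Let $\ell'$ be the exact linearization at $u_{k-1}$. On $\mathcal X$, the expression inside the positive part in $p_k$ is within $2\sqrt\Sigma$ of $\max_i\ell'_i(z)-\Phi(u_{k-1})$. The latter is nonpositive at $x^\circ$, so $\epsilon p_k(x^\circ)\le2\gamma^2\sqrt\Sigma\le\gamma\Xi$.

Apply Lemma 3 to each of the $n_k$ calls, and use $\|z_k-x^\circ\|\le1$. This gives

$$\tfrac\epsilon2\|z_k-x^\circ\|^2\le\tfrac{\gamma\epsilon}2+(1-\gamma)\Big[\tfrac\epsilon2\|\tilde z_{k-1}-x^\circ\|^2-\epsilon\Pi_k\Big]+9n_k\gamma\Xi.$$

With (14) and (15), this completes the induction.

*The conclusions.* By (7) and (11), $0\le\Phi(u_k)\le V_k+\Xi$. Hence (12) gives

$$\Phi(u_k)\le(1-\gamma)^k\Delta+85\,\Xi,\qquad\epsilon\sum_k\Pi_k\le2720R.\tag{16}$$

This proves (a). Smoothness at $u_{k-1}$ gives

$$\Phi(y_k)\le\Phi(u_{k-1})+\gamma\big(\beta p_k(z_k)+2\sqrt\Sigma\big)+\tfrac12L\gamma^2\le87R+\frac\epsilon\gamma p_k(z_k).\tag{17}$$

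Averaging over $k$ and using (16) proves (b).

For (c), suppose some final $z_k$ has $p_k(z_k)>C_0\gamma$. Then all $K$ repetitions were used, and each followed an output with penalty above $C_0\gamma$. Thus $\epsilon\sum_k\Pi_k>2C_0\epsilon\ge3000R$, contradicting (16). Part (c) now follows from (16) and (17). ∎

**Theorem 1.** There are universal constants $C_0,M,C$ for which the following holds under Assumptions 1–5 and condition (3). With $q_0=\log(4(N+2)/\delta)$, CS makes at most

$$C\,L\,q_0^{3/2}\sqrt T\,\log^5T$$

LMO calls. Consider the bounds

$$\frac1T\sum_{t=1}^TF(x_t)-F(x^\star)\le C\,\frac{\sigma_fDB}\sigma\sqrt{\frac{q_0}T},\qquad\sum_{t=1}^T\max_iH_i(x_t)\le0.\tag{18}$$

(a) From any start, both bounds hold in expectation.

(b) From any start, both hold on an event of probability at least $1-\delta$.

(c) From the start $\tilde x$, on that event $H_i(x_t)\le0$ for every $i$ and every $t\le T$.

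**Proof.** For the analysis, let all phases run to their end. Phase 0 alone has at least $4T$ calls. Phase $r$ has $T_r=2Kb\le5q_r/\epsilon_r^2+10\sqrt{L/\epsilon_r}$ calls. Since $L\le T$ and $\epsilon_r\le1$,

$$\sum_rT_r\epsilon_r\le C\sqrt{q_0T}=CT\epsilon_0.\tag{19}$$

Index the quantities of Lemma 6 by $r$, and put $Z_r=\Xi_r/\epsilon_r\ge1$. By Lemma 5, $\mathbb EZ_r\le C$. For $v\ge1$, Markov's inequality with $p=vq_r$ gives $\mathbb P(Z_r>C_1v^2)\le e^{-vq_r}$, with $C_1$ universal. Hence the event

$$\Omega_v=\{Z_r\le C_1v^2\text{ for all }r\}$$

has probability at least $1-2e^{-vq_0}$.

Corollary 1 gives $\Delta_{r_0}\le2\epsilon_{r_0}$. If Lemma 6 applies to phase $r+1$, then its part (a) and Corollary 1 give $\Delta_r\le\Delta_{r+1}/4+86\,\Xi_{r+1}$. So if the lemma applies to all phases before phase $r$,

$$R_r\le C_2\epsilon_r\sum_{j=r}^{r_0}2^{r-j}Z_j,\tag{20}$$

with $C_2$ universal. Neither $C_1$ nor $C_2$ depends on $C_0$ or $M$.

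Choose $C_0=3000C_1C_2$. By induction over the phases, Lemma 6 applies to every phase on $\Omega_\Lambda$. Its part (c) applies to every phase on $\Omega_1\subseteq\Omega_\Lambda$, and $\mathbb P(\Omega_1)\ge1-\delta$.

Let $r(t)$ be the phase of call $t$, and put $\mathcal R=\frac1T\sum_{t\le T}\mathcal D_{\upsilon_{r(t)}}(x_t)$. On $\Omega_\Lambda$, Lemma 6(b) and $\mathcal D_\upsilon\ge0$ give $T\mathcal R\le1500\sum_rT_rR_r$. Also $\mathcal R\le1$ always, and $\mathbb P(\Omega_\Lambda^c)\le2T^{-8}\le\epsilon_0$. By (19) and (20), there is a constant $C_3$, independent of $M$, such that

$$\mathbb E\mathcal R\le C_3\epsilon_0,\qquad\mathcal R\le C_3\epsilon_0\ \text{ on }\Omega_1.$$

Choose $M=\max\{2C_3,4C_0\}$. By (3), every $\upsilon_r\ge MB\epsilon_0$. By (19), the average of $\upsilon_{r(t)}$ is at most $CMB\epsilon_0$. Averaging (4) over $t$ proves (a) and (b).

From the start $\tilde x$, the choice of $r_0$ and (3) give $\upsilon_r=MB\epsilon_r$ in every phase. On $\Omega_1$, Lemma 6(c) and (4) then give

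$$\max_iH_i(x_t)\le(4C_0-M)B\epsilon_{r(t)}\le0,$$

which is (c).

Finally, phase $r$ makes at most $K(n+1)+4Kn\le Cq_r^2\Lambda^5L/\epsilon_r$ LMO calls. Summing over $r$ gives the stated count. ∎

With $\delta=\frac12$, part (a) gives the conclusion of [1, Theorem 1] for smooth problems, with no logarithm of $T$ in the rate.

### B. Convergence rate of FW-CS

**Theorem 2.** Under the same hypotheses, FW-CS satisfies parts (a)–(c) of Theorem 1. Its expected number of LMO calls is $O(T+L\sqrt{q_0T})$, and it uses $O(Nm)$ arithmetic operations per oracle call.

**Proof.** Lemma 5 is unchanged. In Lemma 6, the relation between $A$ and the gradients enters only through terms multiplied by $\omega$, which is now zero. It therefore suffices to check Lemma 3 and (14).

At the point where Frank–Wolfe stops, the quadratic $\mathcal L$ has the same value and gradient as $\mathcal G(\cdot,0)$. The stopping rules thus give Lemma 3 with error $2\gamma$, and (14) with error $\gamma\epsilon$.

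On a set of diameter 1, Frank–Wolfe reaches gap $\tau$ for a $G$-smooth convex function within $O(1+G/\tau)$ iterations [18, Theorem 2]. In step 4, $G\le\epsilon+\gamma^2(2+2\Sigma)/\mu$. In Prox, $G\le1+q/(\gamma\beta^2)$. A phase therefore makes

$$O\big(L/\epsilon+q(1+\Sigma)/\epsilon^2\big)$$

LMO calls. Lemma 5 gives $\mathbb E\Sigma\le CL\epsilon$, and summing over the phases proves the count. Each iteration needs a constant number of matrix–vector products. ∎

**Remark 1.** The next proposition shows that Theorem 1 is close to tight. Part (a) adapts the sparsity argument of [18], [19], and part (b) is a standard testing argument. In both, $\sigma\le\frac14$ and $\sigma_f,\sigma_h,\sigma_\lambda,D,L_f,L_h\le3$, and the method is given a Slater point as its start.

**Proposition 1.**

(a) Let $Q\ge1/\sigma$ be an integer. Suppose the iterates lie in the convex hull of the start and $Q$ LMO answers. On some noiseless instance with $N=1$, zero average violation forces an average gap of at least $1/(16\sigma Q)$, both pathwise and in expectation.

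(b) Let $\delta\le\frac1{16}$ and $T\ge\sigma^{-2}\log(N/\delta)$. Suppose a method has zero average violation with probability at least $1-\delta$ on every instance. Then on some instance, with probability at least $\frac12$, its average gap is at least $\frac1{8\sigma}\sqrt{\log(N/\delta)/T}$.

The proof is in Appendix E. By (a), the guarantee (18) requires $\Omega(\sqrt{T/q_0})$ LMO calls for such methods.

## IV. Conclusion

For smooth stochastic convex programs, expectation constraints can be enforced without violation at the sample and LMO cost of the problem without them, up to the Slater factor and logarithms. This answers the question of [1] with the exponent $1/2$ in place of the proposed $1/3$. The exact logarithmic factors in the LMO count remain open. So does the question of reaching $\tilde O(\sqrt T)$ LMO calls with updates as cheap as those of FW-CS.

## Appendix A: Proof of Corollary 1

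Let $F_\upsilon$ be the optimal value under the constraints $H_i+\upsilon\le0$. The function $F$ is $\sigma_f$-Lipschitz. Mixing $x^\star$ with $\tilde x$, with weight $\upsilon/\sigma$ on $\tilde x$, gives

$$F(x^\star)\le F_\upsilon\le F(x^\star)+\sigma_fD\upsilon/\sigma.\tag{21}$$

For $x\in\mathcal X$, let $w=[\max_iH_i(x)+\upsilon]_+$. Mixing $x$ with $\tilde x$, with weight $w/(w+\sigma-\upsilon)\le2w/\sigma$, gives a point that meets the tightened constraints. Hence $\alpha(F_\upsilon-F(x))\le w/2$.

Since $B\Phi(x)=\alpha F(x)+w$, it follows that $B\min\Phi=\alpha F_\upsilon$ and

$$B\mathcal D_\upsilon(x)\ge\max\{w/2,\ \alpha(F(x)-F_\upsilon)\}.$$

With (21), this proves (4).

Lowering $\upsilon$ to $\upsilon'$ does not increase $\Phi$. By (21), it lowers $\min\Phi$ by at most $\upsilon/(4MB)$. Finally, $\Phi$ is 1-Lipschitz and $B\mathcal D_\upsilon(\tilde x)\le\alpha\sigma_fD$. ∎

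## Appendix B: Proof of Lemma 3

Here $d=0$, so every minimizer has $\omega=0$. The scale is $(\gamma,1)$, so the constant of Lemma 2 satisfies $n\kappa\ge\Lambda$. By (7) and Lemma 1 with $t=1$, round $j$ satisfies

$$p(\bar X_j)+\tfrac12\|\bar X_j-w\|^2\le\mathcal G_j\le p(z)+\tfrac12\|z-w\|^2-\tfrac12\|z-\bar X_j\|^2+\mathrm{gap}_j+2\gamma\tag{22}$$

for all $z\in\mathcal X$. Let $\mathcal G^*=\min_{\mathcal X}(p+\frac12\|\cdot-w\|^2)$ and $a_j=\mathcal G_j-\mathcal G^*-5\gamma$. Then $\mathcal G_j\ge\mathcal G^*$ and $a_j\le\mathrm{gap}_j-3\gamma$. Lemma 2 gives $a_{j+1}\le(1-\kappa)a_j$.

The point $w$ lies within $1/\gamma$ of $\mathcal X$, so $a_1\le2+1/\gamma\le2/\gamma$. By (5), $a_{n+1}\le\gamma$. Applying Lemma 2 again,

$$\kappa\sum_{j=n+1}^{2n}(\mathrm{gap}_j-3\gamma)\le\mathcal G_{n+1}-\mathcal G^*\le6\gamma.$$

So some gap is at most $3\gamma+6\gamma/\Lambda\le6\gamma$. Substituting this into (22) proves the lemma. ∎

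## Appendix C: Proof of Lemma 4

For functions that are smooth on all of $\mathbb R^m$, a sharper inequality is classical. The logarithm $\Lambda$ lets us use smoothness along the segment only.

By mollification at interior points and then continuity, we may assume that $\phi=\phi_i$ is $C^2$ with $0\preceq\nabla^2\phi\preceq L\,\mathrm{Id}$. Let $g(t)=\phi(x+t(u-x))$ and $I=\int_0^1t(1-t)g''(t)\,dt$. Then

$$(1-\omega)g(0)+\omega g(1)-g(\omega)=\int_0^1\min\{t(1-\omega),\omega(1-t)\}\,g''(t)\,dt\ge\omega(1-\omega)I.$$

Along the segment, $\|\nabla^2\phi\cdot(u-x)\|\le\min\{L,\sqrt{Lg''(t)}\}$. Use the first bound within $e^{-\Lambda}$ of the endpoints. Elsewhere use the second bound and Cauchy–Schwarz, noting that $\int dt/(t(1-t))\le2\Lambda$ there. This gives

$$\|\nabla\phi(x)-\nabla\phi(u)\|\le2Le^{-\Lambda}+\sqrt{2L\Lambda I}.$$

By (5), the square of the right side is at most $4L\Lambda(I+\epsilon)$. ∎

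## Appendix D: Proof of Lemma 5

We use the Bernstein form of Pinelis's inequality [20, Theorem 3.4]. Let $(M_j)$ be a Hilbert-space martingale started at 0, with increments of norm at most $a$ and total conditional variance at most $s^2$. Then

$$\mathbb P\big(\max_j\|M_j\|\ge t\big)\le2\exp\Big(-\frac{t^2}{2s^2+2at/3}\Big).$$

The $L^p$ norm of this maximum is therefore at most $C(s\sqrt p+ap)$. A further maximum over $N+1\le e^p$ indices costs a factor $e$. Clipping does not increase second moments, and it biases each $g_i$ and $\nu_i$ by at most $\epsilon$.

*The term $\Sigma$.* For fixed $i$, stack the centered errors of the $2K$ batches into one vector, revealed one sample at a time. This is a martingale with

$$a=\frac4{\epsilon b}\le\frac{4\sqrt{\beta\epsilon}}q,\qquad s^2=\frac{4K}b\le\frac{10\beta\epsilon}q.$$

The stacked bias has squared norm at most $4K\epsilon^2\le5\beta\epsilon$. Hence $\|\Sigma/L\|_p\le C\epsilon(p/q)^2$.

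*The term $\mathcal E$.* Its quadratic part is at most $\Sigma/(2L)$. By summation by parts, a discounted sum is at most twice the largest partial sum in absolute value.

The point $z_j$ is known before the batch at $y_j$. So the partial sums $\gamma\sum_{j\le k}e_{j,i}(z_j)$ consist of a bias of size at most $5\epsilon$ and a martingale with $a\le4\epsilon/q$ and $s^2\le10\epsilon^2/q$. Their maximum has $L^p$ norm at most $C\epsilon p/q$.

*The term $\zeta$.* Jensen's inequality gives $\zeta_j\ge\gamma\langle\lambda_j^\circ,e_j(x^\circ)\rangle$. The partial sums of the right side obey the bound just proved.

For the upper bound, condition on the past. Then $\gamma e_{j,i}(x^\circ)/\mu'$ has mean at most $4\gamma q$. Its centered part is a sum of independent terms bounded by 8, with total variance at most $16\gamma q$. Thus $\mathbb E[e^{\zeta_j/\mu'}\mid\text{past}]\le e^{C\gamma q}$. Ville's inequality gives

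$$\mathbb P\Big(\max_k\sum_{j\le k}\zeta_j>C\epsilon+\mu t\Big)\le e^{-t}.$$

This again gives an $L^p$ bound of $C\epsilon p/q$. ∎

## Appendix E: Proof of Proposition 1

(a) Let $\mathcal X$ be the product of the probability simplex in $\mathbb R^{4Q}$ and $[0,1]$, with an LMO that returns vertices. Take

$$F(u,s)=-s,\qquad H_1(u,s)=\|u\|^2-\frac1{4Q}+4\sigma\big(s-\tfrac12\big).$$

The optimum has $s=\frac12$. Start with $s=0$ and $u$ uniform on $Q$ coordinates, where $H_1\le-\sigma$. In every reachable point, $u$ has at most $2Q$ nonzero coordinates, so $\|u\|^2\ge1/(2Q)$. Therefore

$$F-F(x^\star)\ge\frac1{16\sigma Q}-\frac{H_1}{4\sigma}$$

at every iterate. Averaging proves (a).

(b) Let $\mathcal X=[0,1]$, $F(x)=-x$ and $\tau=\frac12\sqrt{\log(N/\delta)/T}\le\sigma$. For $j=0,\dots,N$, let $\mathbb P_j$ be the law of a run on the instance

$$h_i(x,\theta)=4\sigma\big(x-\tfrac12\big)+\tau\mathbf 1_{\{i=j\}}+\theta_i,\qquad\theta\sim\mathcal N(0,I_N).$$

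The point 0 has margin at least $\sigma$ in each instance. Let $E$ be the event that the average iterate exceeds $\frac12-\tau/(4\sigma)$. By hypothesis, $\mathbb P_j(E)\le\delta$ for $j\ge1$.

If $N\le1/\delta$, Cauchy–Schwarz gives $\mathbb P_0(E)\le(\mathbb P_1(E)e^{T\tau^2})^{1/2}\le\delta^{1/4}\le\frac12$.

If $N>1/\delta$, the uniform mixture of $\mathbb P_1,\dots,\mathbb P_N$ has $\chi^2$ divergence $(e^{T\tau^2}-1)/N\le\frac14$ from $\mathbb P_0$. So $\mathbb P_0(E)\le\delta+\frac14\le\frac12$.

In instance 0, the average gap outside $E$ is at least $\tau/(4\sigma)$. ∎
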